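# Certified Distributional Unlearning: Which Distributions Can Be Forgotten, and at What Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional unlearning aims to remove an unwanted domain from a dataset by deleting only some of its samples. Existing guarantees control a fitted model or a population law, and allow the surviving samples to reveal the domain. We study *certified* distributional unlearning, where the survivors must be jointly indistinguishable from fresh samples of the retained distribution. The unwanted distribution is known only to lie in a class, and we characterize which classes with bounded likelihood ratios can be forgotten. For small error, four properties are equivalent up to polynomial factors: a single sample can be kept; the density can be estimated without bias; the class is locally an analytic parametric model; and the deletion budget of an oracle that knows the distribution can be matched. Hence, with negligible error, every class either attains the oracle budget or allows no sample to be kept. The main tool is an exchange step that cancels estimation error exactly. For constant error, we show that a local dimension governs the transition between optimal and near-total deletion. One consequence is that forgetting a domain can require exponentially more samples than learning it.

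## 1. Introduction

**A domain can outlive its deletion.** Suppose that a curator must remove a topic from a corpus and wants to delete as little as possible. Allouah, Guerraoui and Koyejo (2025) formalized this task as *distributional unlearning*. They asked how many samples must go before no statistical trace of the domain is left for downstream learners. For univariate Gaussians, they showed that selective removal moves the refitted model from the unwanted distribution $p_1$ towards the retained distribution $p_2$ faster than random removal. Later work treats more distribution families (Pandey & Kulkarni, 2026) and learned selection scores (Mohanty et al., 2026).

These guarantees leave the original question open. A refitted mean can be correct while the surviving samples still expose $p_1$ to another learner. If $p_1$ were known, rejection sampling would solve the problem, since the survivors would be exact draws from $p_2$. But $p_1$ must be inferred from the data. Even an estimation error of order $n^{-1/2}$ is visible in $n$ samples, so estimating and then rejecting does not suffice. We therefore ask:

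*For which classes of unwanted distributions can partial deletion remove every trace of the domain, and how many deletions does it take?*

**Contributions.**

- *Characterization:* For any class with bounded likelihood ratios, keeping one sample, estimating the density without bias, having local analytic charts, and matching the oracle budget are polynomially equivalent (Theorem 1).
- *Algorithm:* Exchange Removal uses a noisy Gaussian estimate of $p_1$ to output samples of $p_2$. It restores the law of the estimate after each use, so estimation errors do not accumulate (Theorem 2).
- *Constant error:* We prove upper and lower bounds in terms of a local dimension $\kappa$. For classes learnable at the parametric rate, the transition lies between $\kappa\approx n/\log n$ and $\kappa\approx n$ (Theorem 3).
- *Forgetting versus learning:* A domain that favors one of $d$ keywords can be learned from $O(\log d)$ samples. Forgetting it without near-total deletion requires $\widetilde\Theta(d)$ samples (Corollary 3).

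Related work is in Appendix A, and all proofs are in Appendix B.

## 2. Certified Distributional Unlearning: Definition and Implications

Let $\mathcal X$ be a standard Borel space. We treat $p_2$ as known, which models abundant retained data. We identify each distribution with its density relative to $p_2$. We write $\|\cdot\|_s$ for the norm of $L^s(p_2)$, and $|\cdot|$ for Euclidean and other Hilbert norms.

The unwanted distribution $p_1$ belongs to a known class $\mathcal P$. Our only standing assumption is that, for some $B\ge2$,
$$1/B\le q\le B\qquad\text{for all }q\in\mathcal P.$$
Let $b:=\inf_{q\in\mathcal P}\operatorname{ess\,inf}q$. We use versions of the densities with $b\le q\le B$ everywhere.

**Definition 1 (Certified Editor).** *An $(n,m,\delta)$-editor is a randomized rule that receives $n$ samples, deletes $n-m$ of them, and releases the other $m$ values as a tuple $Y$. For every $p_1\in\mathcal P$, if the inputs are i.i.d. from $p_1$, it must satisfy*
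$$\mathrm{TV}\big(\mathrm{Law}(Y),\,p_2^{\otimes m}\big)\le\delta .$$

**Downstream guarantees.** Pool $Y$ with $n_2$ independent retained samples and run any learner. By data processing, its output is within $\delta$ in total variation of its output on $n_2+m$ clean samples. The same holds for an auditor who knows $p_1$. Up to $\delta$, the edited data are thus an i.i.d. sample from the corner $(\alpha,\varepsilon)=(\mathrm{KL}(p_1\|p_2),0)$ of the removal–preservation frontier of Allouah et al.

**Proposition 1 (Oracle Budget).** *Fix $\mathcal P$ and $\eta\in(0,b)$. An editor that is told $p_1$ can keep $\lfloor(b-\eta)n\rfloor$ samples with error $e^{-2n\eta^2}$. For some $p_1\in\mathcal P$, every editor that keeps at least $(b+\eta)n$ samples has error tending to one, even if it is told $p_1$.*

We call $(1-b)n$ the *oracle budget*. It is a small fraction of the data when the likelihood ratios are close to one.

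**Which classes can be forgotten?** For an integer $N\ge1$ and $\delta>0$, consider four properties of $\mathcal P$.

- **(A) One sample.** There is an $(N,1,\delta)$-editor.
- **(B) Unbiased estimation.** There is a density estimator $\hat q$ that uses $N$ samples, takes values in $[-N,N]$, and satisfies $\|\mathbb E_q\hat q-q\|_1\le\delta$ for all $q\in\mathcal P$.
- **(C) Regularity.** For some $r\in[1/N,2]$, the class has an $r$-net in $L^1$ consisting of at most $e^N$ of its members, and each net point $p$ has a *chart*. A chart consists of a statistic $T:\mathcal X\to\mathbb R^k$, with $k\le N$ and $|T|\le1$, and a function $\Phi(y,x)$ bounded by $N$. The function is measurable in $x$ and holomorphic on $\{y\in\mathbb C^k:|y|<100r\}$, and
$$\big\|q-\Phi(\mathbb E_qT-\mathbb E_pT,\,\cdot\,)\big\|_1\le\delta\quad\text{for all }q\in\mathcal P\text{ with }\|q-p\|_1\le4r .$$
- **(D) Oracle budget.** For all $\eta\in(0,b)$ and $n\ge N/\eta^3$, there is an $(n,\lfloor(b-\eta)n\rfloor,n\delta)$-editor.

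**Theorem 1 (Characterization).** *There is a universal constant $C$ with the following property. If one of (A)–(D) holds with parameters $(N,\delta)$, where $\delta\le1/3$, then all four hold with parameters*
$$\big(M,\;M\sqrt\delta\big),\qquad M=\big\lceil(NB\log(1/\delta))^C\big\rceil .$$
*For the conclusions (A), (B) and (D), the error improves to $M\delta$.*

Repeating a one-sample editor keeps only a $1/N$ fraction of the data. Theorem 1 shows that the existence of such an editor already implies that $(1-b)n+O(M^{1/3}n^{2/3})$ deletions suffice. Property (C) describes the classes where this happens. Up to a small error, they are locally analytic models whose parameters are means of bounded statistics.

Call an error sequence *negligible* if it is $n^{-\omega(1)}$, as is customary for failure probabilities in differential privacy.

**Corollary 1 (All or Nothing).** *For a fixed class $\mathcal P$, either $(b-o(1))n$ samples can be kept with negligible error, or not even one sample can be kept with negligible error.*

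## 3. Algorithms and Sample Complexity

We first describe the mechanism behind Theorem 1 and then turn to constant error. Table 1 summarizes the resulting budgets.

| Error | The oracle budget is attained if | Converse |
|---|---|---|
| Negligible (Cor. 1) | one sample can be kept | otherwise, delete all $n$ samples |
| Vanishing (Thm. 3) | $\kappa=o(n/\log n)$ | if $\kappa/n\to\infty$, delete $n-o(n)$ samples |

*Table 1. Simplified deletion budgets. The positive result in the second row assumes that the class is learnable at rate $n^{-1/2}$.*

### 3.1. Exchange Removal

Suppose that $p_1\propto\hat p\,e^{\langle h,u\rangle}$. The density $\hat p\ge b$ and the features $u:\mathcal X\to\mathbb R^k$ are known, but $h$ is unknown. Suppose also that we hold one draw $W\sim\mathcal N(h,I_k)$.

**Algorithm (Exchange Removal).** Repeat the following $m$ times.

1. Draw a reference point $x'\sim p_2$ and set $W'=W-u(x')$.
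2. Scan the unread samples of $p_1$ until one is accepted, deleting those that are rejected. Accept $x$ with probability
$$\min\Big\{1,\ \frac{b\,e^{-\eta/8}}{\hat p(x)}\exp\Big(-\langle W',u(x)\rangle-\tfrac12|u(x)|^2\Big)\Big\}.$$
3. Keep the accepted point $x$ and set $W=W'+u(x)$.

Finally, delete the unread samples. If the samples run out early, return any $m$ of them.

**Theorem 2 (Exchange Removal).** *Let $\eta\in(0,b)$ and $m=\lfloor(b-\eta)n\rfloor$. Assume that $|u(x)|\le\sigma$ and $|\langle h,u(x)\rangle|\le\eta/32$ for all $x$, and that $W$ is independent of the $n$ samples. Then*
$$\mathrm{TV}\big(\mathrm{Law}(Y),p_2^{\otimes m}\big)\le\frac{9n}{\eta}\exp\Big(-\frac{\eta^2}{512\sigma^2}\Big)+\exp\Big(-\frac{n\eta^2}2\Big).$$

The conditional law of $x'$ given $W'$ involves $h$ only through the factor $e^{\langle h,u\rangle}$, and samples of $p_1$ supply exactly this factor. Step 2 therefore resamples $x'$ from its conditional law without knowing $h$. The kept point inherits the law $p_2$, and the new state is again an independent draw from $\mathcal N(h,I_k)$. The only errors come from capping the acceptance probability and from running out of samples.

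A general class comes with neither features nor a Gaussian estimate. To prove Theorem 1, we build both from an unbiased estimator. The feature vector of $x$ is the estimate of $\log p_1(x)$, viewed as a function of the training sample. The Gaussian draw comes from an unbiased Hermite expansion.

### 3.2. Constant Error

Theorem 1 is informative when $\delta$ is polynomially small. For larger errors we use a linear notion of dimension. The *leverage* of a finite-dimensional space $V\subset L^2(p_2)$ with orthonormal basis $(e_j)$ is $\operatorname{ess\,sup}_x\sum_je_j(x)^2$. It is at least $\dim V$.

**Definition 2 (Local Dimension).** *Let $\kappa(r,\beta)$ be the infimum of all $K$ with the following property. For each $p\in\mathcal P$ there is a space $V$ of leverage at most $K$ such that $1/q-1/p$ is within $L^2$ distance $\beta$ of $V$, for all $q\in\mathcal P$ with $\|q-p\|_2\le r$.*

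**Theorem 3 (Dimension Threshold).**

*(i) Let $\delta\le1/3$, $\eta\in(0,b)$ and $n\ge2\eta^{-2}\log(1/\delta)$. Suppose that a learner with countable range in $\mathcal P$ attains $L^2$ error $r$ from $n_0$ samples, with probability at least $1-\delta$. If*
$$r^2\,\kappa\big(r,\delta/\sqrt n\big)\le c_B\,\frac{\delta^2\eta^2}{\log(n/(\delta\eta))},$$
*then there is an $(n_0+n,\lfloor(b-\eta)n\rfloor,C_B\delta)$-editor.*

*(ii) For all $R>0$ and $\beta\in(0,1]$, every $(n,m,\delta)$-editor satisfies*
$$\frac mn\le\frac{C_{B,R}}\beta\left(\delta^{1/3}+\sqrt{\frac{n}{\kappa(R/\sqrt n,\beta/\sqrt n)}}\right).$$
*The positive constants depend only on their subscripts.*

For a class learnable at the parametric rate, take $n_0\approx\eta n$, so that $r=O(n^{-1/2})$. If $\kappa(R/\sqrt n,\beta/\sqrt n)=o(n/\log n)$ for all fixed $R,\beta$, then letting $\eta$ and $\delta$ decrease slowly attains the oracle budget with vanishing error. If this dimension is $\omega(n)$ for some $R,\beta$, vanishing error forces the deletion of all but $o(n)$ samples.

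## 4. Case Studies

**Gaussians.** In the model of Allouah et al., a sample mean already provides the Gaussian state $W$. The likelihood ratio is unbounded, but this matters only on a set of very small probability.

**Corollary 2.** *Let $p_2=\mathcal N(0,I_d)$ and $p_1=\mathcal N(\mu,I_d)$, with $\mu$ unknown and $|\mu|\le\Delta\le1$. Let $\delta\le1/3$ and $\ell=\log(n/\delta)$. There is an editor with error $\delta$ that uses $O(nd)$ arithmetic operations and deletes*
$$O\Big(n\Delta\sqrt\ell+n^{2/3}\big((d+\ell)\ell\big)^{1/3}\Big)$$
*samples.*

In the low-divergence regime, almost all samples can thus be kept, even when $d$ is nearly as large as $n$. Random removal can keep only $O(\delta^2/\Delta^2)$ samples under the same guarantee.

**Smooth densities.** Let $p_2$ be uniform on a torus, and let the densities in $\mathcal P$ have uniformly bounded derivatives of each order. The projection estimator on the lowest $N$ Fourier modes is bounded by $O(N)$ and has negligible bias. By Theorem 1, this infinite-dimensional class attains the oracle budget with negligible error.

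**Keywords.** Let $p_2$ be uniform on $\{-1,1\}^d$, with each coordinate recording the presence of a keyword. Let the unwanted domain favor one keyword by an unknown amount:
$$\mathcal P=\{1+tx_j:\ 1\le j\le d,\ 0\le t\le t_0\},\qquad t_0\le1/2 .$$
The oracle deletes a fraction $t_0$ of the samples.

**Corollary 3.** *Let $d\ge8$. This class is learnable to $L^2$ error $r$ from $O(r^{-2}\log(d/\delta))$ samples, with probability $1-\delta$. However, for $n\ge t_0^{-2}$, every $(n,m,\delta)$-editor satisfies*
$$m/n\le C\big(\delta^{1/3}+\sqrt{n/d}\big).$$
*Conversely, for fixed $\eta,\delta$ and $n\ge C_{\eta,\delta}\,d\log^2d$, an editor with error $\delta$ keeps a fraction $1-t_0-\eta$.*

The difficulty comes from signals of size $n^{-1/2}$. The editor cannot locate such a signal among $d\gg n$ candidates, while an auditor who knows the keyword can detect it.

## 5. Conclusion and Discussion

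Whether partial deletion can erase a domain is decided by unbiased estimation, which can be far more demanding than accurate estimation. When erasure with negligible error is possible at all, not knowing the domain costs only a vanishing fraction of extra deletions.

The results have limits. The general theorems assume a known retained distribution and bounded likelihood ratios. The polynomial in Theorem 1 is not optimized, and its editor need not be computationally efficient. The two sides of Theorem 3 are further apart for classes that are hard to learn. Finding the exact second-order budget, and handling scarce retained data, remain open.

## A. Related Work

**Unlearning.** Certified removal (Guo et al., 2020) compares an updated model with one retrained without specified records. Allouah et al. (2025) introduced the problem of choosing the records. Pandey and Kulkarni (2026) replace their divergence constraints by trade-off functions and analyze refitted estimators in several families. Mohanty et al. (2026) show that density-ratio thresholding optimizes their population objective, and bound the loss from estimating the score. We instead control the joint law of the released samples, and our lower bounds cover every selection rule.

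**Transforming samples.** Block and Polyanskiy (2023) determine the cost of approximate rejection sampling when the density ratio is known. Sampling correctors (Canonne et al., 2018) and sample amplifiers (Axelrod et al., 2020) handle unknown sources but may create new points. Two-sample thinning (Lei, 2026) only deletes, and controls discrepancy over a specified family of tests. The implication from (A) to (D) is analogous to Elias's (1972) rate-optimal improvement of von Neumann's (1951) coin extractor.

**Unbiased estimation.** Bernoulli factories link exact simulation to unbiased estimation and analyticity (Nacu & Peres, 2005; Jacob & Thiery, 2015). We borrow their standard use of independent products in power series. Obstructions to unbiased estimation were studied by Rosenblatt (1956), Liu and Brown (1993), and Derumigny and Schmidt-Hieber (2023). Our lower bound uses the change-of-measure idea of the latter two works. It also uses a duality similar to that for factorization norms in privacy (Edmonds et al., 2020).

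**Auxiliary variables.** The exchange step is a Gibbs update. Its acceptance rule resembles the penalty method of Ceperley and Dewing (1999), and its use of a reference draw resembles the exchange algorithm of Murray et al. (2006). Liu et al. (2022) preserve a Gaussian state to balance vectors. The independence of past outputs from the current state parallels Burke's (1956) theorem.

## B. Proofs

### B.1. Oracle Budget

*Proof of Proposition 1.* Accept each $x$ with probability $b/p_1(x)$. The accepted points are i.i.d. from $p_2$, and their number is $\mathrm{Binomial}(n,b)$. Hoeffding's inequality gives the first claim.

For the second, choose $p_1$ and a set $A$ with $p_2(A)>0$ and $p_1(A)\le(b+\eta/2)p_2(A)$. With probability tending to one, the input has at most $(b+2\eta/3)np_2(A)$ points in $A$. A sample from $p_2^{\otimes m}$ has more, with probability tending to one. ∎

### B.2. Exchange Removal

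*Proof of Theorem 2.* Put
$$\xi=\eta/8,\qquad\zeta=e^{-\xi^2/(8\sigma^2)},\qquad\Lambda(w,x)=-\langle w,u(x)\rangle-|u(x)|^2/2 .$$
We may assume $\sigma^2\le\eta^2/512$, since otherwise the claimed bound exceeds one. Then $|\langle h,u\rangle|+3\sigma^2/2\le\xi/2$. We first run the algorithm on an infinite stream of samples.

**Exact exchange.** Let $W\sim\mathcal N(h,I_k)$ and $x'\sim p_2$ be independent. The joint density of $(W',x')$ at $(w,x)$ is proportional to $e^{-|w+u(x)-h|^2/2}$. Hence the conditional density of $x'$ given $W'=w$ is
$$\nu_w(x)\propto e^{\langle h,u(x)\rangle+\Lambda(w,x)}\propto\frac{p_1(x)}{\hat p(x)}e^{\Lambda(w,x)} .$$
Consider the ideal chain in which step 2 draws $x$ from $\nu_{W'}$. Then $(W',x)$ has the same law as $(W',x')$, and therefore
$$(W'+u(x),\,x)\sim\mathcal N(h,I_k)\otimes p_2 .$$
If $W$ is independent of the earlier outputs, so is this pair. By induction, the ideal outputs are i.i.d. from $p_2$.

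**Capping.** The true accepted density is proportional to $\nu_w$ times a factor in $(0,1]$. Since $\hat p\ge b$, this factor equals one wherever $\Lambda\le\xi$. The accepted law is thus within total variation $\nu_w(\Lambda>\xi)$ of $\nu_w$.

In the ideal chain, $G=W'+u(x)-h$ is standard Gaussian and independent of $x$, and
$$\Lambda(W',x)=-\langle G,u(x)\rangle-\langle h,u(x)\rangle+|u(x)|^2/2 .$$
This exceeds $\xi$ with probability at most $\zeta$. So the two chains can be coupled to agree for $m$ rounds, except with probability $m\zeta$.

**Sample count.** We have $p_1\ge e^{-\xi/2}\hat p$. The acceptance rate at $W'=w$ is therefore at least
$$b\,e^{-5\xi/2}\,p_2\{x:\Lambda(w,x)\ge-\xi\}.$$
In the ideal chain, write $W'=h+G-u(x')$. For an independent $x\sim p_2$, we have $\Lambda(W',x)\ge-\langle G,u(x)\rangle-\xi/2$. Thus $\Lambda(W',x)<-\xi$ with probability at most $\zeta$.

By Markov's inequality, except with probability $m\zeta/\xi$, all $m$ acceptance rates are at least $be^{-5\xi/2}(1-\xi)\ge b-\eta/2$. Given the chain, the waiting times are independent geometric variables. On this event, the probability of needing more than $n$ samples is at most
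$$\mathbb P\big(\mathrm{Binomial}(n,b-\eta/2)<m\big)\le e^{-n\eta^2/2}.$$
Adding the three errors proves the theorem. ∎

### B.3. Two Lemmas on Unbiased Estimation

Here and in Section B.4, $\mathrm{poly}$ denotes a quantity bounded by a universal power of $NB\log(1/\delta)$. *Bias* is measured in $L^1(p_2)$. Estimators are jointly measurable, and we make them deterministic by averaging over their coins.

**Lemma 1.** *Suppose that an unknown function $a:\mathcal X\to[1/B,B]$ has an estimator that uses $N$ samples, is bounded by $N$, and has bias at most $\delta$. Then $1/a$ and $\log a$ have estimators that use $\mathrm{poly}$ samples, are bounded by $\mathrm{poly}$, and have bias at most $\mathrm{poly}\cdot\delta$.*

*Proof.* Average $O(B^2N^2\log(1/\delta))$ independent copies and clip the result to $[0,2B]$. Outside a set of $p_2$-measure $2B\delta$, the mean of the original estimator is within $1/(2B)$ of $a$. At such points, Hoeffding's inequality shows that clipping occurs with probability at most $\delta$. The new estimator $\tilde a$ thus has bias $\mathrm{poly}\cdot\delta$.

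Let $z=1-a/(2B)\in[1/2,\,1-1/(2B^2)]$. Then
$$\frac1a=\frac1{2B}\sum_{j\ge0}z^j,\qquad\log a=\log(2B)-\sum_{j\ge1}\frac{z^j}j .$$
Truncation at $J=O(B^2\log(B/\delta))$ causes error at most $\delta$. Replace $z^j$ by a product of $j$ independent copies of $1-\tilde a/(2B)\in[0,1]$. The mean of the result is the truncated series evaluated at $1-\mathbb E\tilde a/(2B)$. Both truncated series are $J^2$-Lipschitz on $[0,1]$, which proves the bias bound. ∎

**Lemma 2 (Gaussianization).** *Let $J\ge2$. Let $\hat h_1,\dots,\hat h_J\in\mathbb R^k$ be independent, with a common unknown mean $h$ and $|\hat h_i|\le1/(3\sqrt J)$. From them one can generate $W$ whose law is within total variation $2^{1-J}$ of $\mathcal N(h,I_k)$.*

*Proof.* Let $\gamma$ be the standard Gaussian density. Define
$$H_j=\frac{(-1)^j}{j!}\,\frac{\partial_{\hat h_1}\cdots\partial_{\hat h_j}\gamma}{\gamma},\qquad H=1+\sum_{j=1}^JH_j .$$
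Condition on the vectors $\hat h_i$. We use two standard facts (Janson, 1997, Chapters 3 and 5).

- The polynomial $j!H_j$ is a Wick product. It has mean zero under $\gamma$, and its second moment is the permanent of the Gram matrix of $\hat h_1,\dots,\hat h_j$. Hence $\|H_j\|_{L^2(\gamma)}\le(3\sqrt J)^{-j}$.
- Hypercontractivity gives $\|H_j\|_{L^J(\gamma)}\le(J-1)^{j/2}\|H_j\|_{L^2(\gamma)}\le3^{-j}$.

It follows that $\int H\gamma=1$, and that the negative part of $H$ satisfies
$$\int H_-\gamma\le\int|H-1|^J\gamma\le2^{-J}.$$
Draw $W$ from the density proportional to $H_+\gamma$. This density is within $2^{1-J}$ of $H\gamma$ in $L^1(\mathbb R^k)$.

Now average over the $\hat h_i$. By independence and multilinearity, $\mathbb E[H]\gamma$ is the degree-$J$ Taylor polynomial in $h$ of $\gamma(\cdot-h)$. The first fact bounds the remaining terms in $L^1(\mathbb R^k)$ by $\sum_{j>J}3^{-j}\le2^{-J}$. The claim follows. ∎

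### B.4. Characterization

*Proof of Theorem 1.* We prove (A)⇒(B)⇒(D)⇒(A) and (B)⇒(C)⇒(B). Each step replaces $N$ by $\mathrm{poly}$ and multiplies the error by $\mathrm{poly}$. Only (B)⇒(C) also takes a square root. All four properties are trivial at error one, so we may assume that $\delta$ is smaller than any required $1/\mathrm{poly}$.

**(A) implies (B).** Given $N-1$ samples and a point $x$, insert $x$ at position $i$ and compute the probability that the editor keeps that position. Let $\hat a(x)\in[0,N]$ be the sum of these probabilities over $i$.

Under $q$, the kept point has density $q\,\mathbb E_q\hat a$. Hence
$$\|q\,\mathbb E_q\hat a-1\|_1\le2\delta,\qquad\text{and so}\qquad\|\mathbb E_q\hat a-1/q\|_1\le2B\delta .$$
Apply Lemma 1 with $a=1/q$.

**(B) implies (D).** By Lemma 1, after enlarging $N$ and $\delta$ by $\mathrm{poly}$ factors, we have estimators $\hat q$ of $q$ and $\hat\ell$ of $\log q$. Both use $N$ samples, are bounded by $N$, and have bias at most $\delta$.

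Fix $\eta$ and $n\ge M/\eta^3$, where $M$ is a sufficiently large $\mathrm{poly}$. We aim for error $nM\delta$, so we may assume $\delta\le\eta^3/M^2$. For a small universal $c>0$, set
$$J=\lceil\log_2(2/\delta)\rceil,\qquad\sigma=\frac{c\eta}{\sqrt{\log(1/\delta)}},\qquad r=\frac{\sigma}{24N^2\sqrt{BJ}} .$$
Let $q$ be the true distribution.

*Step 1: a pilot estimate.* The $L^2$ bias of $\hat q$ is at most $\sqrt{(N+B)\delta}\le r/2$. Let $\tilde q$ average $O(N^2r^{-2}\log(1/\delta))$ independent copies of $\hat q$. A variance bound and McDiarmid's inequality give $\|\tilde q-q\|_2\le r$ with probability at least $1-\delta$.

Let $\hat p$ be the first member of a fixed countable dense subset of $\mathcal P$ within $2r$ of $\tilde q$, or any fixed member if none exists. Except with probability $\delta$, we have $\|\hat p-q\|_2\le3r$. Condition on such a $\hat p$.

*Step 2: features and their coefficient.* Work in $\mathcal H=L^2(\hat p^{\otimes N})$. Let $\phi(x)\in\mathcal H$ be the function that maps a training sample to $\hat\ell(x)$. Then $|\phi(x)|\le N$. For a bounded function $a$ on $\mathcal X$, define
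$$\Theta(a)=(a/\hat p)^{\otimes N}-1\in\mathcal H .$$
We have $\langle\Theta(q),\phi(x)\rangle=\mathbb E_q\hat\ell(x)-\mathbb E_{\hat p}\hat\ell(x)$. Since $q$ and $\hat p$ both lie in $\mathcal P$,
$$\big\|\langle\Theta(q),\phi\rangle-\log(q/\hat p)\big\|_1\le2\delta .\tag{1}$$

Take fresh independent copies $\tilde q_1,\dots,\tilde q_N$ of $\tilde q$. Replace a copy by $\hat p$ if its $L^2$ distance from $\hat p$ exceeds $4r$, which has probability at most $\delta$. The common mean $\bar q$ of the modified copies satisfies $\|\bar q-q\|_1\le\mathrm{poly}\cdot\delta$. Set
$$\hat\theta=\bigotimes_{i=1}^N(\tilde q_i/\hat p)-1 .$$
Expanding the tensor product around the constant function gives
$$|\hat\theta|\le(1+4r\sqrt B)^N-1\le8Nr\sqrt B .$$
By independence, $\theta:=\mathbb E\hat\theta=\Theta(\bar q)$. Moreover, for every $x$,
$$|\langle\theta-\Theta(q),\phi(x)\rangle|\le N\big((1+\|\bar q-q\|_1)^N-1\big)\le\mathrm{poly}\cdot\delta .\tag{2}$$

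Choose a finite-rank orthogonal projection $\Pi$ on $\mathcal H$, depending only on $\hat p$, with $\int|\phi-\Pi\phi|\,dp_2\le\delta$. Identify its range with $\mathbb R^k$ and put
$$u=\frac\sigma N\Pi\phi,\qquad\hat h=\frac N\sigma\Pi\hat\theta,\qquad h=\mathbb E\hat h .$$
Then $|u|\le\sigma$ and $|\hat h|\le1/(3\sqrt J)$, so $|\langle h,u\rangle|\le\sigma$. By (1) and (2), $\langle h,u\rangle$ is within $\mathrm{poly}\cdot\delta$ of $\log(q/\hat p)$ in $L^1$. Both $q$ and $\hat pe^{\langle h,u\rangle}$ are bounded by $eB$. Hence the probability density $q'\propto\hat pe^{\langle h,u\rangle}$ satisfies
$$\mathrm{TV}(q,q')\le\mathrm{poly}\cdot\delta .\tag{3}$$

*Step 3: exchange.* Apply Lemma 2 to $J$ independent copies of $\hat h$. This produces $W$ whose law is within $\delta$ of $\mathcal N(h,I_k)$. So far we have used $\mathrm{poly}/\eta^2\le\eta n/2$ samples, and we delete them all.

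Run Exchange Removal with slack $\eta/2$ on the remaining samples. It returns at least $\lfloor(b-\eta)n\rfloor$ points, and we keep that many from the start of its output. By (3), replacing its inputs with samples of $q'$ costs $n\cdot\mathrm{poly}\cdot\delta$ in total variation. For $c$ small enough, Theorem 2 applies and its error is $O(n\delta)$, since $\delta\le\eta$. The total error is at most $nM\delta$.

**(D) implies (A).** Take $\eta=b/2$ and $n=\lceil8B^3N\rceil$. Release only the first kept point.

**(B) implies (C).** Fix $p\in\mathcal P$ and let $r_0=1/(N\sqrt B)$. For complex-valued $g$ with $\|g\|_2\le r_0$, put
$$L(g)=(1+g/p)^{\otimes N}\in L^2(p^{\otimes N}).$$
Then $|L(g)|\le e$, and a telescoping sum shows that $L$ is $(e/r_0)$-Lipschitz. Define
$$(\mathcal AL)(x)=\int\hat q(x;z)L(z)\,dp^{\otimes N}(z),\qquad F(g)=\mathcal AL(g).$$
The map $F$ is bounded by $eN$ in the supremum norm, and is $(eN/r_0)$-Lipschitz into that norm. Also, $F(q-p)=\mathbb E_q\hat q$.

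*Choosing coordinates.* The operator $\mathcal A$ into $L^2(p_2)$ is Hilbert–Schmidt. Let $e_1,\dots,e_k$ be its real left singular functions with singular value above $s_0=r_0/(2e)$. Bessel's inequality gives
$$\sum_je_j(x)^2\le N^2/s_0^2,$$
and so $k\le N^2/s_0^2$. Let $\Pi^\perp$ project onto their orthogonal complement. Then $\Pi^\perp F$ is $1/2$-Lipschitz in $L^2$.

*Constructing the chart.* For $y\in\mathbb C^k$ with $|y|<r_0/2$, the map
$$g\longmapsto\sum_jy_je_j+\Pi^\perp\big(F(g)-F(0)\big)\tag{4}$$
is a contraction of the ball $\|g\|_2\le r_0$. Its fixed point $G(y)$ is a uniform limit of polynomial iterates, and is therefore holomorphic. Set $\Phi_0(y,x)=F(G(y))(x)$.

Let $q\in\mathcal P$ with $\|q-p\|_2<r_0/2$. Put $g=q-p$, $y_j=\mathbb E_qe_j-\mathbb E_pe_j$, and $\delta_1=\sqrt{(N+B)\delta}$. The bias bound gives $\|F(g)-F(0)-g\|_2\le2\delta_1$. Thus (4) moves $g$ by at most $2\delta_1$, which implies $\|g-G(y)\|_2\le4\delta_1$. Consequently,
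$$\|q-\Phi_0(y,\cdot)\|_1\le\delta+4eN\delta_1/r_0\le\mathrm{poly}\cdot\sqrt\delta .$$
Take $T=(s_0/N)(e_1,\dots,e_k)$ and $\Phi(y,x)=\Phi_0(Ny/s_0,x)$. Since $\|q-p\|_2^2\le B\|q-p\|_1$, this is a chart for a sufficiently small $r=1/\mathrm{poly}$ that does not depend on $p$.

*Bounding the net.* Averaging $\hat q$ gives an estimator with $L^1$ error below $r/2$, with probability at least $1/2$, from $s=\mathrm{poly}$ samples. Its success events are disjoint for members of an $r$-separated subset of $\mathcal P$. Each has $p_2^{\otimes s}$-probability at least $B^{-s}/2$. A maximal separated subset is therefore an $r$-net of size at most $2B^s$.

**(C) implies (B).** Among $H$ candidate densities, the minimum-distance estimate from $s$ samples has $L^1$ error at most three times the best candidate's error plus $O(\sqrt{\log(H/\delta)/s})$, with probability $1-\delta$ (Devroye & Lugosi, 2001, Chapter 6). So $\mathrm{poly}$ samples select a net point $p$ with $\|p-q\|_1\le4r$, except with probability $\delta$.

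On this event, $y=\mathbb E_qT-\mathbb E_pT$ has norm at most $4r$. Estimate $y$ by an empirical mean of $O(r^{-2}\log(1/\delta))$ fresh samples. Replace the estimate by zero if its norm exceeds $5r$, which has probability at most $\delta$. The result $\hat y$ satisfies $|\hat y|\le5r$ and $|\mathbb E\hat y-y|\le2\delta$.

Write $\Phi(y,x)=\sum_j\Phi_j(x)[y,\dots,y]$, where $\Phi_j(x)$ is a symmetric multilinear form. Cauchy's estimate and polarization bound its norm by $N(e/(100r))^j$. Using independent copies of $\hat y$ and $J=\lceil\log_2(1/\delta)\rceil$, output
$$\hat q(x)=\operatorname{Re}\sum_{j=0}^J\Phi_j(x)[\hat y_1,\dots,\hat y_j].$$
This estimator is always bounded by $2N$. Given $p$, its mean is uniformly within $N\delta$ of $\operatorname{Re}\Phi(\mathbb E\hat y,\cdot)$. The function $\Phi$ is $O(N/r)$-Lipschitz on the ball of radius $5r$. The chart condition now bounds the total bias by $\mathrm{poly}\cdot\delta$. ∎

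*Proof of Corollary 1.* Suppose that $(N,1,\delta_N)$-editors exist with negligible $\delta_N$. Enlarge $\delta_N$ to at least $e^{-N}$, so that $M$ is polynomial in $N$. Take $N=\lfloor n^c\rfloor$, with $c>0$ small enough that $M\le\sqrt n$ for large $n$. Property (D) with $\eta=n^{-1/6}$ gives error $nM\delta_N$, which is negligible. ∎

### B.5. Dimension Threshold

*Proof of Theorem 3(i).* Spend $n_0$ samples on the learner, and condition on its output $\hat p$ satisfying $\|\hat p-q\|_2\le r$. Choose a space $V$ for $\hat p$ as in Definition 2, with leverage $K\le2\kappa(r,\delta/\sqrt n)$.

Let $v$ be the projection of $1/q-1/\hat p$ onto $V$, so that $\|v\|_2\le B^2r$. Expanding in an orthonormal basis and rescaling gives
$$\hat pv=\langle\theta,\phi\rangle,\qquad|\theta|^2\le\omega,\quad|\phi(x)|^2\le\omega,\qquad\omega:=B^3r\sqrt K,$$
where $\phi$ is known. For small $c_B$ we have $\omega\le1/4$. The function $\hat p/(1+\hat pv)$ is then within $2B^2\delta/\sqrt n$ of $q$ in $L^2$. Moreover,
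$$-\log(1+\hat pv)=\Big\langle\bigoplus_{j\ge1}\frac{(-1)^j}j\theta^{\otimes j},\ \bigoplus_{j\ge1}\phi^{\otimes j}\Big\rangle,$$
and both vectors have squared norm at most $2\omega$.

Truncate the series with uniform error at most $\delta/\sqrt n$. Rescale it as $\langle h,u\rangle$, with $|h|\le\delta$ and $|u|\le2\omega/\delta$. The density $q'\propto\hat pe^{\langle h,u\rangle}$ satisfies $\|q'-q\|_2\le C_B\delta/\sqrt n$. Since $\mathrm{KL}(q'\|q)\le B\|q'-q\|_2^2$, Pinsker's inequality bounds the total variation between their $n$-fold products by $C_B\delta$.

Run Exchange Removal from $W\sim\mathcal N(0,I)$, whose law is within $\delta$ of $\mathcal N(h,I)$. For small $c_B$, we have $|\langle h,u\rangle|\le2\omega\le\eta/32$, and both terms in Theorem 2 are at most $\delta$. ∎

For the lower bound, we turn large dimension into a family of tests that no bounded feature map can track.

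**Lemma 3.** *Let $\mathcal G\subset L^2(p_2)$ and $K>0$. Suppose that no space of leverage at most $K$ approximates every $g\in\mathcal G$ within $\beta_0$. Then there are a finitely supported distribution $\pi$ on $\mathcal G$ and functions $\psi_g$ such that*
$$\mathbb E_\pi\|\psi_g\|_2^2\le1,\qquad\mathbb E_\pi\langle\psi_g,g\rangle\ge\frac{\beta_0}{\sqrt2},\qquad\mathbb E_\pi\Big|\int\psi_g\phi\,dp_2\Big|^2\le\frac1K .\tag{5}$$
*The last bound holds for every measurable $\phi$ with values in the unit ball of a separable Hilbert space.*

*Proof.* Let $\mathfrak S$ be the set of positive operators $S$ on $L^2(p_2)$ with $\operatorname{tr}(1_AS1_A)\le p_2(A)$ for every measurable $A$. It is convex. It is compact in the weak operator topology, because it is bounded and the trace is lower semicontinuous. It contains each operator with kernel $\langle\phi(x),\phi(x')\rangle$, where $|\phi|\le1$.

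The eigenpairs of any $S\in\mathfrak S$ satisfy $\sum_j\lambda_je_j^2\le1$ almost everywhere. Hence the span $V_S$ of the eigenfunctions with $\lambda_j\ge1/K$ has leverage at most $K$. Define
$$Q(g,S)=\langle g,(I+KS)^{-1}g\rangle=\sup_\psi\big\{2\langle g,\psi\rangle-\|\psi\|_2^2-K\langle\psi,S\psi\rangle\big\}.$$
This is convex and lower semicontinuous in $S$, and $\operatorname{dist}(g,V_S)^2\le2Q(g,S)$.

By assumption, the closed sets $\{S:Q(g,S)\le\beta_0^2/2\}$ have empty intersection. By compactness, so do finitely many of them. Sion's minimax theorem then gives a finitely supported $\pi$ with
$$v:=\min_{S\in\mathfrak S}\mathbb E_\pi Q(g,S)\ge\beta_0^2/2 .$$

Let $S_*$ be a minimizer and put $\psi_g=(I+KS_*)^{-1}g/\sqrt v$. Then
$$\mathbb E_\pi\langle\psi_g,g\rangle=\sqrt v,\qquad\mathbb E_\pi\|\psi_g\|_2^2+K\,\mathbb E_\pi\langle\psi_g,S_*\psi_g\rangle=1 .$$
Differentiating along the segment from $S_*$ to any $S\in\mathfrak S$ gives
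$$\mathbb E_\pi\langle\psi_g,S\psi_g\rangle\le\mathbb E_\pi\langle\psi_g,S_*\psi_g\rangle\le1/K .$$
These relations imply (5). ∎

*Proof of Theorem 3(ii).* Constants below depend only on $B$ and $R$. Write $\kappa=\kappa(R/\sqrt n,\beta/\sqrt n)$. The claim is trivial if $\kappa\le n$, so fix $K\in[n,\kappa)$.

For some $p\in\mathcal P$, Lemma 3 applies with $\beta_0=\beta/\sqrt n$ to the functions
$$g_q=1/q-1/p,\qquad q\in\mathcal P,\quad\|q-p\|_2\le R/\sqrt n .$$
They satisfy $|g_q|\le B$ and $\|g_q\|_2\le C/\sqrt n$. Let $q\sim\pi$ and $\psi_q$ be given by the lemma. Write $\mathbb E_0$ when the editor's inputs come from $p$, independently of $q$, and $\mathbb E_1$ when they come from $q$. Define
$$U_0=\sum_{y\in Y}\frac{\psi_q(y)}{p(y)}-m\int\frac{\psi_q}p\,dp_2,\qquad U_1=\sum_{y\in Y}\frac{\psi_q(y)}{q(y)}-m\int\frac{\psi_q}q\,dp_2 .$$

**Moment bounds.** View $\Psi(x)=(\psi_q(x)/p(x))_q$ as a vector in $L^2(\pi)$. For a unit vector $w$, apply (5) with $\phi=\operatorname{sign}\langle w,\Psi\rangle$. This gives $\mathbb E_p|\langle w,\Psi(X)\rangle|\le K^{-1/2}$. Whichever subset the editor keeps,
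$$\Big|\sum_{y\in Y}\Psi(y)\Big|\le\sup_{|w|\le1}\sum_{i=1}^n|\langle w,\Psi(X_i)\rangle| .$$
By symmetrization and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12), the root mean square of the right side under $\mathbb E_0$ is at most
$$\frac n{\sqrt K}+4\Big(\mathbb E_0\Big|\sum_i\epsilon_i\Psi(X_i)\Big|^2\Big)^{1/2}\le\frac n{\sqrt K}+4\sqrt{Bn},$$
where the $\epsilon_i$ are independent random signs. The centering term in $U_0$ has second moment at most $B^2n^2/K$, again by (5). Thus $\mathbb E_0U_0^2\le Cn$.

Next,
$$|U_1-U_0|\le\sum_{i=1}^n|\psi_qg_q|(X_i)+n\|\psi_q\|_2\|g_q\|_2 .$$
The two bounds on $g_q$ show that the right side has second moment at most $Cn$. Hence $\mathbb E_0U_1^2\le Cn$.

The likelihood ratio $L_q=(q/p)^{\otimes n}$ satisfies $\mathbb E_pL_q^4\le(1+C\|q-p\|_2^2)^n\le C$. Hölder's inequality now gives
$$\mathbb E_1|U_1|^{3/2}=\mathbb E_0\big[L_q|U_1|^{3/2}\big]\le Cn^{3/4}.$$

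**Using the certificate.** If $Y\sim p_2^{\otimes m}$ is independent of $q$, both statistics have mean zero and second moment at most $Cn$. Under either $\mathbb E_0$ or $\mathbb E_1$, the law of $(q,Y)$ is within $\delta$ of this ideal law. A maximal coupling and Hölder's inequality yield
$$|\mathbb E_0U_0|+|\mathbb E_1U_1|\le C\delta^{1/3}\sqrt n .\tag{6}$$

**Comparing the means.** Let $A(x;z)\in[0,1]$ be the probability that the editor keeps $x$, when $x$ is inserted at a uniform position among the $n-1$ points $z$. Put $a_q(x)=\int A(x;z)\,dq^{\otimes(n-1)}(z)$. Direct calculation gives
$$\mathbb E_1U_1-\mathbb E_0U_0=n\,\mathbb E_\pi\langle\psi_q,a_q-a_p\rangle-m\,\mathbb E_\pi\langle\psi_q,g_q\rangle .\tag{7}$$
In the space $L^2(p^{\otimes(n-1)})$, we have
$$a_q(x)-a_p(x)=\big\langle A(x;\cdot),\,(q/p)^{\otimes(n-1)}-1\big\rangle .$$
The first vector has norm at most one, and the second has norm at most $C$. By (5), the first term on the right of (7) is at most $Cn/\sqrt K$ in absolute value. Combining (5)–(7) gives
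$$\frac{m\beta}{\sqrt{2n}}\le C\delta^{1/3}\sqrt n+\frac{Cn}{\sqrt K}.$$
Letting $K$ increase to $\kappa$ completes the proof. ∎

### B.6. Case Studies

*Proof of Corollary 2.* Let $s=\lceil n^{2/3}((d+\ell)\ell)^{1/3}\rceil$. For a large constant $C_1$, set
$$\eta=C_1\Big(\Delta\sqrt\ell+\sqrt{(d+\ell)\ell/s}\Big).$$
If $s>n/2$ or $\eta\ge1$, deleting everything meets the claimed bound. Otherwise, delete the first $s$ samples and let $W$ be their sum divided by $\sqrt s$. Then $W\sim\mathcal N(h,I_d)$ with $h=\sqrt s\,\mu$. Run Exchange Removal on the other samples, with $u(x)=x/\sqrt s$, $\hat p=1$ and $b=1$.

For a suitable constant $C_0$, the set
$$G=\{x:|x|^2\le C_0(d+\ell),\ |\langle\mu,x\rangle|\le C_0\Delta\sqrt\ell\}$$
has probability at least $1-\delta/(10n)$ under both $p_1$ and $p_2$. Conditioning the remaining inputs, the reference draws and the target law on $G$ costs at most $3\delta/10$ in total variation. This conditioning is used only in the analysis.

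On $G$, Theorem 2 applies with $\sigma^2=C_0(d+\ell)/s$. Its error is at most $\delta/2$ when $C_1$ is large enough. The number of deletions is at most $s+\eta n+1$, and each sample costs $O(d)$ operations. ∎

*Proof of Corollary 3.* With $n_0$ samples and probability $1-\delta$, every empirical coordinate mean is accurate to $\rho=\sqrt{2\log(2d/\delta)/n_0}$. Choose the coordinate with the largest empirical mean, and clip that mean to $[0,t_0]$. If the coordinate is correct, the $L^2$ error is at most $\rho$. Otherwise the true weight is at most $2\rho$ and the estimated weight is at most $\rho$. The error is thus at most $3\rho$.

For the lower bound, take $p=p_2$ and $t=1/\sqrt n$. Then
$$\frac1{1+tx_j}-1=\frac{t^2-tx_j}{1-t^2}.$$
If $V$ has leverage at most $d/4$, its sum with the constants has dimension at most $d/2$. The coordinates are orthonormal, so some $x_j$ is at distance at least $1/\sqrt2$ from this sum. Therefore $\kappa(1/\sqrt n,1/(2\sqrt n))\ge d/4$, and Theorem 3(ii) applies.

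For the upper bound, all reciprocal densities lie in the span of $1,x_1,\dots,x_d$, which has leverage $d+1$. Apply Theorem 3(i), spending a fraction $\eta/3$ of the samples on the learner. For fixed $\eta$ and $\delta$, its condition holds once $d\log d/n$ is a small enough multiple of $1/\log n$. This is the case for $n\ge C_{\eta,\delta}\,d\log^2d$. ∎
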